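# Negative Association for Normalized Superpositions of Gamma Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Dirichlet process of Lijoi, Mena and Prünster is a normalized superposition of gamma processes with unequal scales, and its masses on disjoint sets are negatively correlated. This paper asks how unequal the scales may be before the stronger property of negative association is lost. The answer is a factor of two: a normalized superposition with given scales is negatively associated for all parameter measures if and only if the largest scale is at most twice the smallest. Similarly, independent gamma variables divided by their sum are negatively associated for all shape parameters if and only if their scales obey the triangle inequality. The generalized Dirichlet process itself is negatively associated for $0<\gamma\le3$. For integer $\gamma\ge7$ and a nonatomic parameter measure of large enough mass, it is not even negatively quadrant dependent. The values $\gamma=4,5,6$ remain undecided. In the negatively associated cases, the number of distinct values in a sample satisfies Poisson-type concentration bounds.

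**AMS Mathematics Subject Classifications:** 60E15, 60G57, 62F15.

**Key words:** Bayesian nonparametrics, bivariate gamma distribution, generalized Dirichlet process, negative association, normalized random measures, scaled Dirichlet distribution.

## 1. Introduction

The Dirichlet process of Ferguson (1973) is a gamma process divided by its total mass. Regazzini et al. (2003) replaced the gamma process with a general increasing additive process, and so obtained the normalized random measures with independent increments (normalized RMI). The homogeneous ones are built from a finite measure $\alpha$ on $\mathbb R$, with mass $a>0$, and a driftless subordinator $(\xi_t)$ with infinite Lévy measure $\nu$ and Laplace exponent
$$\psi(s)=\int_0^\infty(1-e^{-sv})\,\nu(dv).$$
One takes a random measure $\xi$ with independent values on disjoint sets and $\xi(B)\overset d=\xi_{\alpha(B)}$, and sets $\tilde P=\xi/\xi(\mathbb R)$. The *generalized Dirichlet process* with parameters $(\alpha,\gamma)$ corresponds to
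$$\nu(dv)=\frac{k_\gamma(v)}{v}\,dv,\qquad k_\gamma(v)=\frac{1-e^{-\gamma v}}{e^v-1},\qquad\gamma>0. \tag{1}$$
Lijoi et al. (2005) studied it for integer $\gamma$. In that case $k_\gamma(v)=\sum_{j=1}^\gamma e^{-jv}$, and $\xi$ is a sum of independent gamma processes with scales $1,1/2,\dots,1/\gamma$. (For us, a gamma variable with shape $b$ and scale $c$ has mean $bc$.) The induced random partition is analysed in Favaro, Prünster and Walker (2011).

Among the features that the generalized process inherits from the Dirichlet process, Lijoi et al. (2005) single out the negative correlation between masses of disjoint sets. Every homogeneous normalized RMI has this feature (James et al., 2006), but the Dirichlet process has a much stronger one. A random vector $(P_1,\dots,P_n)$ is *negatively associated* if
$$\mathrm{Cov}\big(f(P_i:i\in I),\,g(P_j:j\in J)\big)\le0 \tag{2}$$
for all disjoint index sets $I,J$ and all bounded measurable nondecreasing $f,g$. We call $\tilde P$ negatively associated if $(\tilde P(B_1),\dots,\tilde P(B_n))$ is so for all disjoint Borel sets $B_1,\dots,B_n$. By Theorem 4.4 of Last et al. (2020), the inequality then extends to nondecreasing functionals of the restrictions of $\tilde P$ to two disjoint sets. A weaker property is *negative quadrant dependence* (Lehmann, 1966), which asks that
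$$\mathbb P\{\tilde P(B_1)\le x,\ \tilde P(B_2)\le y\}\le\mathbb P\{\tilde P(B_1)\le x\}\,\mathbb P\{\tilde P(B_2)\le y\}$$
for all disjoint $B_1,B_2$ and all $x,y$.

Negative association of the Dirichlet distribution goes back to Joag-Dev and Proschan (1983). Barthe et al. (2010) treat related laws on $\ell_p$ balls and spheres, and Last et al. (2020) treat infinite Dirichlet sequences. The arguments for the Dirichlet law rest on the independence between proportions and total mass, which holds only for gamma variables with a common scale (Lukacs, 1955). To our knowledge, no other homogeneous normalized RMI was known to be negatively associated. This suggests a question about the construction of Lijoi et al. (2005): *how unequal may the scales of the superposed gamma processes be, if negative association is to survive?*

We show that, when the parameter measures are arbitrary, the scales may differ by a factor of two and no more. The proof interpolates between two independent copies and two identical copies of the unnormalized masses. Interpolation is a classical route to Gaussian correlation inequalities, and Houdré et al. (1998) developed it for infinitely divisible vectors. Our path extends the bivariate gamma distribution of Kibble (1941), whose infinite divisibility is due to Vere-Jones (1967). The derivative along this path is an integral whose integrand has no fixed sign. The new step is to add a constant to each normalizing sum and to derive a differential inequality in these constants.

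Section 2 gives a criterion for finite-dimensional distributions and settles the case of gamma variables. Section 3 deals with random measures, including the generalized Dirichlet process and priors of stable type. Section 4 draws consequences for exchangeable samples. All proofs are collected in Appendix A.

## 2. Finite-Dimensional Distributions

Let $\mathscr K$ be the class of convex, twice continuously differentiable functions $k:[0,\infty)\to[0,\infty)$ such that $k$, $k'$ and $k''$ decay exponentially at infinity. Such functions are nonincreasing. We say that a nonnegative random variable $Y$ is *of type $k$* if
$$\mathrm E[e^{-sY}]=\exp\Big\{-\int_0^\infty(1-e^{-sv})\frac{k(v)}v\,dv\Big\},\qquad s\ge0.$$
A gamma variable with shape $b$ and scale $c$ is of type $be^{-v/c}$, so the ratio $k/|k'|$ may be read as a local scale.

Given independent $Y_1,\dots,Y_n$, put
$$P_l=\frac{Y_l}{Y_1+\dots+Y_n},\qquad l=1,\dots,n. \tag{3}$$
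The law of this vector is a normalized infinitely divisible distribution in the sense of Favaro, Hadjicharalambous and Prünster (2011).

**PROPOSITION 1.** *Let $Y_1,\dots,Y_n$ be independent and of types $k_1,\dots,k_n\in\mathscr K$, not all identically zero. Let $I,J$ be disjoint nonempty index sets. Suppose there are $c_I,c_J>0$ such that, on $[0,\infty)$,*
$$
\begin{aligned}
c_I|k_l'|&\le k_l &&\text{for } l\in I,\\
c_J|k_l'|&\le k_l &&\text{for } l\in J,\\
k_l&\le(c_I+c_J)|k_l'| &&\text{for every } l.
\end{aligned}\tag{4}
$$
*Then the vector (3) satisfies (2) for all bounded measurable nondecreasing $f,g$.*

When the $Y_l$ are gamma variables, (3) has the *scaled Dirichlet distribution*; see Lakhani (2026) for a recent account. In this case the criterion is exact.

**COROLLARY 2.** *Fix $n\ge3$ and $c_1,\dots,c_n>0$. Let the $Y_l$ be independent gamma variables with scales $c_l$. The following are equivalent:*

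(i) *$(P_1,\dots,P_n)$ is negatively associated for all shape parameters;*

(ii) *$\mathrm{Cov}(P_i,P_j)\le0$ for all $i\ne j$ and all shape parameters;*

(iii) *$c_m\le c_i+c_j$ for all distinct $i,j,m$.*

*Remark.* The triangle inequality reflects a competition between two effects. An increase in $Y_i$ raises $P_i$ at the expense of $P_j$, and vice versa. Fluctuations of a third variable $Y_m$ move $P_i$ and $P_j$ in the same direction. For large shape parameters, the strengths of these effects are $c_i+c_j$ and at most $c_m$. Corollary 2 shows that this simple comparison governs all monotone functions and all shape parameters.

## 3. Superposed Gamma Processes

Let $\xi$ be a nonzero finite random measure with independent values on disjoint sets, and suppose that each $\xi(B)$ is of type $k_B\in\mathscr K$. Applying Proposition 1 with $c_I=c_J=c$ to finite partitions of $\mathbb R$, we see that $\xi/\xi(\mathbb R)$ is negatively associated whenever, for some $c>0$,
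$$c\,|k_B'|\le k_B\le2c\,|k_B'|\qquad\text{for every Borel set }B. \tag{5}$$
The next result gives obstructions in the homogeneous case. They come from the event that two disjoint sets both receive very little mass.

**PROPOSITION 3.** *Let $\tilde P$ be a homogeneous normalized RMI with $\alpha$ nonatomic and $\nu(dv)=k(v)\,dv/v$, where $k\in\mathscr K$ and $\theta=k(0)>0$.*

(i) *Put $D=\theta\int_0^\infty vk(v)\,dv\big/\big(\int_0^\infty k(v)\,dv\big)^2$. If $D>2$ and $a\theta>2+1/(D-2)$, then $\tilde P$ is not negatively quadrant dependent.*

(ii) *Suppose that $\mathrm E[e^{s'\xi_1}]<\infty$ for some $s'>s>0$, and that*
$$e^{\psi(-s)/\theta}>\psi'(0)\Big(\frac1{\psi'(-s)}+\frac s\theta\Big). \tag{6}$$
*Then, for all sufficiently large $a$, $\tilde P$ is not negatively quadrant dependent.*

Together, (5) and (6) answer the question raised in the Introduction.

**PROPOSITION 4.** *Fix $c_1,\dots,c_m>0$. Let $\tilde P$ be the normalized sum of independent gamma processes with scales $c_j$ and finite nonzero parameter measures $\alpha_j$. Then $\tilde P$ is negatively associated for all choices of $\alpha_1,\dots,\alpha_m$ if and only if*
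$$\max_jc_j\le2\min_jc_j.$$
*If this inequality fails, then for every nonatomic probability measure $P_0$ there are $a_j>0$ such that, with $\alpha_j=a_jP_0$, $\tilde P$ is not negatively quadrant dependent.*

For the scales $1,1/2,\dots,1/\gamma$ and arbitrary parameter measures, the exact threshold is therefore $\gamma=2$. The generalized Dirichlet process gives all its components the same parameter measure, and this extends the range. Write
$$H_\gamma=\sum_{j=1}^\gamma\frac1j,\qquad D_\gamma=\frac{\gamma}{H_\gamma^2}\sum_{j=1}^\gamma\frac1{j^2}.$$

**PROPOSITION 5.** *Let $\tilde P$ be a generalized Dirichlet process with parameters $(\alpha,\gamma)$.*

(i) *For every real $\gamma\in(0,3]$ and every $\alpha$, $\tilde P$ is negatively associated.*

(ii) *For every integer $\gamma\ge7$ there is a finite $a_\gamma$ such that $\tilde P$ is not negatively quadrant dependent whenever $\alpha$ is nonatomic and $a>a_\gamma$. For $\gamma\ge13$ one may take*
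$$a_\gamma=\frac1\gamma\Big(2+\frac1{D_\gamma-2}\Big),$$
*which decreases to zero as $\gamma\to\infty$.*

*Remark.* Part (i) covers the two processes, $\gamma=2$ and $\gamma=3$, used in the mixture example of Lijoi et al. (2005). That example has $a=1$. Since $a_{14}<0.97$, with this total mass and a nonatomic $\alpha$ the property fails for every integer $\gamma\ge14$. We do not know whether negative association holds for all $\alpha$ when $\gamma=4$, $5$ or $6$.

The other widely used normalized RMI lose the property at every total mass.

**PROPOSITION 6.** *Let $\tilde P$ be a homogeneous normalized RMI with $\alpha$ nonatomic. If $\psi$ is regularly varying at infinity with index $\sigma\in(0,1]$, then $\tilde P$ is not negatively quadrant dependent.*

This applies to the normalized stable, normalized inverse Gaussian and normalized generalized gamma processes with positive index, although all of them have negative covariances.

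## 4. Exchangeable Samples

Let $X_1,\dots,X_n$ be conditionally i.i.d. with distribution $\tilde P$. Let $N(B)$ be the number of observations in $B$, and let $K_{n,r}$ be the number of distinct values observed at least $r$ times. In particular, $K_{n,1}$ is the number of clusters.

For the Dirichlet process with nonatomic $\alpha$, $K_{n,1}$ is a sum of independent indicators, which makes tail bounds immediate. The corresponding law for the generalized Dirichlet process involves Lauricella functions. Negative association yields Poisson-type bounds without evaluating them.

**PROPOSITION 7.** *Let $\tilde P$ be negatively associated, for instance a generalized Dirichlet process with $\gamma\le3$. Then $(N(B_1),\dots,N(B_m))$ is negatively associated for all disjoint $B_1,\dots,B_m$. Moreover, for $1\le r\le n$ and $\mu=\mathrm E[K_{n,r}]$,*
$$\mathrm E[e^{\lambda K_{n,r}}]\le\exp\{\mu(e^\lambda-1)\},\qquad\lambda\in\mathbb R. \tag{7}$$
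*Consequently $\mathrm{Var}[K_{n,r}]\le\mu$ and, for $x>0$,*
$$\mathbb P\{|K_{n,r}-\mu|\ge x\}\le2\exp\Big\{-\frac{x^2}{2\mu+2x/3}\Big\}.$$

## Appendix A

We first construct the interpolation. For $\rho\in[0,1)$, $v,w\ge0$ and $\phi\in[0,\pi]$, put
$$\tau=\frac{v+w-2\sqrt{\rho vw}\cos\phi}{1-\rho},$$
and note that $\tau\ge(v+w)/2$. For a continuous, exponentially decaying function $h$, let $M_h^\rho$ be the signed measure on $(0,\infty)^2$ with density
$$\frac1{\pi(1-\rho)}\int_0^\pi h(\tau)\,d\phi.$$
Denote its Laplace transform by $\hat M_h^\rho(s,t)$. The map $h\mapsto M_h^\rho$ is linear, and $M^\rho_h\ge0$ whenever $h\ge0$.

For $k\in\mathscr K$, let $\nu^\rho$ be the measure on $[0,\infty)^2$ with density $k(v/(1-\rho))/v$ on each of the two half-axes, and with density
$$\frac{2\rho}{\pi(1-\rho)^2}\int_0^\pi k''(\tau)\sin^2\phi\,d\phi$$
on the open quadrant. Since $k$ is convex, $\nu^\rho$ is nonnegative. It is symmetric and integrates $v+w$, so
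$$\Psi^\rho(s,t)=\int(1-e^{-sv-tw})\,\nu^\rho(dv,dw)$$
is the Laplace exponent of an exchangeable pair of nonnegative random variables. With $\psi$ the Laplace exponent of type $k$, we have $\Psi^0(s,t)=\psi(s)+\psi(t)$.

**LEMMA A1.** *The total variation of $M_h^\rho$ is bounded uniformly in $\rho$. For $k\in\mathscr K$ and $s,t\ge0$,*
$$\Psi^\rho(s,t)=\psi(s+t)+st\int_\rho^1\hat M_k^u(s,t)\,du, \tag{A1}$$
$$\partial_s\Psi^\rho(s,t)=-\hat M^\rho_{k'}(s,t)+(1-\rho)\,t\,\hat M_k^\rho(s,t). \tag{A2}$$

*Proof.* First let $k(v)=e^{-rv}$. Put $R=r/(1-\rho)$, and let $g_n$ be the gamma density with shape $n$ and scale $1/R$. We use the expansions
$$\frac1\pi\int_0^\pi e^{2x\cos\phi}d\phi=\sum_{n\ge0}\frac{x^{2n}}{n!^2},\qquad\frac2\pi\int_0^\pi e^{2x\cos\phi}\sin^2\phi\,d\phi=\sum_{n\ge0}\frac{x^{2n}}{n!(n+1)!}.$$
They show that the densities of $M_k^\rho$ and $\nu^\rho$ on the open quadrant are, respectively,
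$$\frac{1-\rho}{r^2}\sum_{n\ge1}\rho^{n-1}g_n(v)g_n(w)\qquad\text{and}\qquad\sum_{n\ge1}\frac{\rho^n}n\,g_n(v)g_n(w).$$
Set $p=R^2/\{(R+s)(R+t)\}$. The half-axes contribute $-\log p$ to $\Psi^\rho$, and the quadrant contributes $\log\{(1-\rho p)/(1-\rho)\}$. Hence
$$\hat M_k^\rho=\frac1Q,\qquad\Psi^\rho=\log\frac Q{r^2},\qquad Q=\frac{r^2(1-\rho p)}{(1-\rho)p}=r^2+r(s+t)+(1-\rho)st.$$
Both (A1) and (A2) follow at once. The same computation shows that, if $|h(v)|\le Ce^{-\delta v}$, then $M_h^\rho$ has total variation at most $C/\delta^2$.

For general $k\in\mathscr K$, choose $\delta>0$ such that $e^{\delta v}k''(v)\to0$. By the Weierstrass theorem in the variable $e^{-v}$, $k''$ is a limit of linear combinations of the functions $e^{-(\delta+j)v}$, $j\ge1$, in the norm $\sup_v e^{\delta v}|\cdot|$. Integrating twice from infinity gives simultaneous approximations of $k'$ and $k$ in this norm. Every term of (A1) and (A2) is linear in $k$ and continuous under such approximation, by the total variation bound and the inequality $\tau\ge(v+w)/2$. ∎

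Now let $(Y_l,Z_l)$, $l=1,\dots,n$, be independent pairs with the exponents $\Psi_l^\rho$ built from $k_l$, and write $\mathrm E_\rho$ for the corresponding expectation. Under $\mathrm E_0$, the vectors $\boldsymbol Y$ and $\boldsymbol Z$ are independent copies of the vector in Proposition 1. By (A1), as $\rho\to1$ their joint law converges to that of two identical copies, for which we write $\mathrm E_1$. With $\boldsymbol e_l$ the $l$th unit vector, define
$$\langle h,\Phi\rangle_l=\int\mathrm E_\rho\big[\Phi(\boldsymbol Y+v\boldsymbol e_l,\boldsymbol Z+w\boldsymbol e_l)\big]\,M_h^\rho(dv,dw).$$
This bracket depends on $\rho$. It is bilinear, and it is nonnegative when $h\ge0$ and $\Phi\ge0$.

**LEMMA A2.** *Let $\Phi(\boldsymbol y,\boldsymbol z)$ be smooth on $[0,\infty)^{2n}$, and bounded together with its derivatives of order at most two. Then*
$$\mathrm E_1[\Phi]-\mathrm E_0[\Phi]=\int_0^1\sum_l\langle k_l,\partial_{y_l}\partial_{z_l}\Phi\rangle_l\,d\rho, \tag{A3}$$
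$$\mathrm E_\rho[Y_l\Phi]=-\langle k_l',\Phi\rangle_l-(1-\rho)\langle k_l,\partial_{z_l}\Phi\rangle_l. \tag{A4}$$
*Identity (A4) also holds with the roles of $\boldsymbol y$ and $\boldsymbol z$ exchanged.*

*Proof.* For $\Phi=\exp(-\boldsymbol s\cdot\boldsymbol y-\boldsymbol t\cdot\boldsymbol z)$ we have $\mathrm E_\rho[\Phi]=\exp\{-\sum_l\Psi_l^\rho(s_l,t_l)\}$. Differentiating in $\rho$ and using (A1) gives (A3). Differentiating in $s_l$ and using (A2) gives (A4).

A compactly supported $\Phi$ is a smooth function of the variables $e^{-y_l},e^{-z_l}$ on the unit cube. It can therefore be approximated uniformly, together with its first two derivatives, by polynomials in these variables. The identities pass to the limit because all the measures involved are finite, uniformly in $\rho$, and $\mathrm E[Y_l]<\infty$. The general case follows by a smooth cutoff and dominated convergence. The last assertion holds by exchangeability. ∎

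*Proof (of Proposition 1).* Assume first that $f$ and $g$ are smooth and nondecreasing, and bounded together with all their derivatives. Write $|\boldsymbol y|=\sum_ly_l$. For $\epsilon,\eta>0$ define
$$F(\boldsymbol y)=f\Big(\frac{\boldsymbol y_I}{|\boldsymbol y|+\epsilon}\Big),\qquad G(\boldsymbol z)=g\Big(\frac{\boldsymbol z_J}{|\boldsymbol z|+\eta}\Big),\qquad U=-\partial_\epsilon F,\qquad V=-\partial_\eta G.$$
All derivatives of these functions are bounded as long as $\epsilon$ and $\eta$ stay away from zero. Monotonicity of $f$ and $g$ gives $U,V\ge0$. Moreover,
$$\partial_lF=F_l-U,\qquad\partial_lG=G_l-V. \tag{A5}$$
Here $F_l=\partial_lf/(|\boldsymbol y|+\epsilon)\ge0$ for $l\in I$ and $F_l=0$ otherwise, and $G_l\ge0$ is defined in the same way from $g$ and $J$. Since $I$ and $J$ are disjoint, $F_lG_l=0$ for every $l$. Since $F$ is homogeneous of degree zero in $(\boldsymbol y,\epsilon)$, and $G$ in $(\boldsymbol z,\eta)$, Euler's identity gives
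$$\sum_ly_l\,\partial_lF=\epsilon U,\qquad\sum_lz_l\,\partial_lG=\eta V. \tag{A6}$$

Fix $\rho\in[0,1)$ and set
$$\Gamma(\epsilon,\eta)=\sum_l\langle k_l,\partial_lF\,\partial_lG\rangle_l.$$
We claim that $\Gamma\le0$. Apply (A4) to $\Phi=\partial_lF(\boldsymbol y)V(\boldsymbol z)$ and sum over $l$. Using (A6) and $\partial_lV=-\partial_\eta\partial_lG$, we obtain
$$0\le\epsilon\,\mathrm E_\rho[UV]=-\sum_l\langle k_l',\partial_lF\,V\rangle_l+(1-\rho)\,\partial_\eta\Gamma.$$
Exchanging the roles of the two copies gives
$$0\le\eta\,\mathrm E_\rho[UV]=-\sum_l\langle k_l',U\,\partial_lG\rangle_l+(1-\rho)\,\partial_\epsilon\Gamma.$$
Multiply the first inequality by $c_I$ and the second by $c_J$, add them, and expand by (A5). The result is
$$
\begin{aligned}
(1-\rho)&(c_J\,\partial_\epsilon\Gamma+c_I\,\partial_\eta\Gamma)-\Gamma\\
&\ge\sum_l\Big\{c_I\langle k_l',(F_l-U)V\rangle_l+c_J\langle k_l',U(G_l-V)\rangle_l-\langle k_l,(F_l-U)(G_l-V)\rangle_l\Big\}\\
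&=\sum_{l\in I}\langle k_l+c_Ik_l',\,F_lV\rangle_l+\sum_{l\in J}\langle k_l+c_Jk_l',\,UG_l\rangle_l+\sum_l\langle-(c_I+c_J)k_l'-k_l,\,UV\rangle_l.
\end{aligned}
$$
As $k_l'\le0$, the three conditions in (4) make the three sums nonnegative. Therefore
$$x\mapsto e^{-x}\,\Gamma\big(\epsilon+(1-\rho)c_Jx,\ \eta+(1-\rho)c_Ix\big)$$
is nondecreasing on $[0,\infty)$. It tends to zero at infinity, because $\Gamma$ is bounded along this ray. Hence $\Gamma(\epsilon,\eta)\le0$, as claimed.

This holds for every $\rho$, so (A3) with $\Phi=F(\boldsymbol y)G(\boldsymbol z)$ gives $\mathrm{Cov}(F(\boldsymbol Y),G(\boldsymbol Y))\le0$. Some $k_l(0)$ is positive, so $|\boldsymbol Y|>0$ almost surely. Letting $\epsilon,\eta\to0$ proves (2) for smooth $f,g$.

Mollification extends (2) to bounded continuous nondecreasing functions. It then holds for indicators of closed increasing sets $C$, which are limits of the functions $(1-m\,\mathrm{dist}(\cdot,C))_+$ as $m\to\infty$. An increasing Borel set contains compact sets of almost the same probability, and their increasing hulls are closed, so (2) holds for its indicator too. Integration over level sets completes the proof. ∎

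*Proof (of Corollary 2).* Assume (iii). Given $I$ and $J$, take $c_I=\min_{l\in I}c_l$ and $c_J=\min_{l\in J}c_l$. Since $k_l=c_l|k_l'|$, condition (4) holds, and (i) follows. Clearly (i) implies (ii).

Now take shapes $N\pi_l$ with $\pi_l>0$. Put $\kappa=\sum_l\pi_lc_l$ and $p_l=\pi_lc_l/\kappa$. By the delta method, as $N\to\infty$ and for $i\ne j$,
$$N\,\mathrm{Cov}(P_i,P_j)\to-\frac{p_ip_j}\kappa\Big(c_i+c_j-\sum_lp_lc_l\Big).$$
The second moments converge because $|P_i-p_i|\le C\|\boldsymbol Y-\mathrm E\boldsymbol Y\|/N$, and the right-hand side has fourth moment $O(N^{-2})$. If $c_m>c_i+c_j$, the limit is positive when $p_m$ is close to one. Thus (ii) implies (iii). ∎

*Proof (of Proposition 3).* Integration by parts gives $\psi'(s)=\theta/s+O(s^{-2})$, so $\mathrm E[e^{-s\xi_b}]$ is asymptotic to a positive multiple of $s^{-\theta b}$. By Karamata's Tauberian theorem (Feller, 1971, Section XIII.5),
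$$\mathbb P\{\xi_b\le x\}\sim C_b\,x^{\theta b}\qquad(x\to0)$$
for some $C_b>0$. It follows that $x^{-\theta b}\,\mathbb P\{\xi_b\le x\}$ is bounded on $(0,\infty)$. All positive moments of $\xi_b$ are finite.

Choose a partition $B_0,B_1,B_2$ of $\mathbb R$ with prescribed positive $\alpha$-masses $b,b_1,b_2$, which is possible since $\alpha$ is nonatomic. For $i=1,2$, the event $\{\tilde P(B_i)\le x\}$ equals $\{\xi(B_i)\le x\,\xi(B_i^c)/(1-x)\}$. Dominated convergence gives
$$\mathbb P\{\tilde P(B_i)\le x\}\sim C_{b_i}x^{\theta b_i}\,\mathrm E\big[\xi_{a-b_i}^{\theta b_i}\big].$$
The intersection of the two events contains $\{\xi(B_1)\le x\xi(B_0),\ \xi(B_2)\le x\xi(B_0)\}$, whose probability is asymptotic to
$$C_{b_1}C_{b_2}\,x^{\theta(b_1+b_2)}\,\mathrm E\big[\xi_b^{\theta(b_1+b_2)}\big].$$
Take $b_1=m/\theta$ and $b_2=1/\theta$, with $m>0$ real. Negative quadrant dependence at total mass $a=b+(m+1)/\theta$ then requires
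$$\mathrm E\big[\xi_b^{m+1}\big]\le\mathrm E\big[\xi_{b+1/\theta}^m\big]\,\Big(b+\frac m\theta\Big)\psi'(0). \tag{A7}$$

(i) For $m=1$, dividing (A7) by $\psi'(0)^2$ gives $b^2+bD/\theta\le(b+1/\theta)^2$, that is, $b\theta(D-2)\le1$. Since $b\theta=a\theta-2$, the hypotheses contradict this.

(ii) Put $\mu=\psi'(-s)$ and $m=s\mu b$, and let $b\to\infty$. Let $\mathrm E^*$ refer to the subordinator with Lévy measure $e^{sv}\nu(dv)$, which has mean $\mu$ and finite variance per unit time. Put $W_r=\xi_r/(\mu b)$ and $\omega(x)=(xe^{1-x})^m\le1$. Exponential tilting gives, for $j=0,1$,
$$\mathrm E\big[\xi_r^{m+j}\big]=e^{-r\psi(-s)}(\mu b)^{m+j}e^{-m}\,\mathrm E^*\big[W_r^j\,\omega(W_r)\big].$$
Under $\mathrm E^*$, the variable $\sqrt b\,(W_r-1)$ has the same normal limit $\mathcal N$ for $r=b$ and for $r=b+1/\theta$. In both cases $\omega(W_r)$ converges in law to $\exp(-s\mu\mathcal N^2/2)$, and $\mathrm E^*|W_r-1|\to0$. Hence $\mathrm E^*[W_b\,\omega(W_b)]$ and $\mathrm E^*[\omega(W_{b+1/\theta})]$ have the same positive limit, and
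$$\frac{\mathrm E[\xi_b^{m+1}]}{\mathrm E[\xi_{b+1/\theta}^m]}\sim\mu b\,e^{\psi(-s)/\theta}.$$
By (6), this exceeds $b(1+s\mu/\theta)\psi'(0)$ for all large $b$, so (A7) fails. As $b$ ranges over a half-line, so does $a=b+(s\mu b+1)/\theta$. ∎

*Proof (of Proposition 4).* Here $k_B(v)=\sum_j\alpha_j(B)e^{-v/c_j}$, so
$$(\min_jc_j)\,|k_B'|\le k_B\le(\max_jc_j)\,|k_B'|.$$
Sufficiency follows from (5).

For the converse, rescale and relabel so that $c_1=\max_jc_j=1$ and $c_2=c<1/2$. Consider $k(v)=\sum_j\pi_je^{-v/c_j}$ with $\sum_j\pi_j=1$, so that $\theta=1$. First take $\pi_1=\varepsilon$, $\pi_2=1-\varepsilon$ and $s=1-\varepsilon^2$. As $\varepsilon\to0$,
$$e^{\psi(-s)}=\varepsilon^{2\varepsilon}(1-sc)^{1-\varepsilon}\to1-c,\qquad\psi'(0)\to c,\qquad\psi'(-s)\ge\frac1\varepsilon\to\infty.$$
Since $1-c>c$, condition (6) holds for small $\varepsilon$. By continuity it still holds, with the same $s$, when the remaining $\pi_j$ are given small positive values. Proposition 3(ii) now applies with $a_j=a\pi_j$ and $a$ large. ∎

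*Proof (of Proposition 5).* (i) Write $k=k_\gamma$ in the form
$$k(v)=e^{-(\gamma+1)v/2}\,\frac{\sinh(\gamma v/2)}{\sinh(v/2)}.$$
This function is smooth on $[0,\infty)$, and it decays exponentially together with its derivatives. Furthermore,
$$(\log k)''(v)=\frac1{4\sinh^2(v/2)}-\frac{\gamma^2}{4\sinh^2(\gamma v/2)}$$
has the sign of $\gamma-1$, because $\sinh(x)/x$ is increasing. Thus $-k'/k$ moves monotonically from $(\gamma+1)/2$ at zero to $1$ at infinity. It lies in $[1,2]$ for $1\le\gamma\le3$, and in $[1/2,1]$ for $0<\gamma<1$.

It remains to check convexity. For $\gamma\ge1$, $k$ is log-convex. For $\gamma<1$, the inequalities $\sinh x\ge x$ and $1/\sinh^2x=\coth^2x-1\ge x^{-2}-1$ give $(\log k)''\ge-1/4$. Hence $k''/k=(\log k)''+(k'/k)^2\ge0$. In both cases $k\in\mathscr K$, and (5) holds for $k_B=\alpha(B)k$.

(ii) Here $\theta=\gamma$, $\psi(s)=\sum_{j=1}^\gamma\log(1+s/j)$ and $D=D_\gamma$. For $\gamma\ge4$ we have $H_\gamma>2$, so
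$$\Big(\frac{H_{\gamma+1}}{H_\gamma}\Big)^2\le\Big(1+\frac1{2(\gamma+1)}\Big)^2\le1+\frac1\gamma.$$
Therefore $D_\gamma$ is increasing from $\gamma=4$ on. Since $D_{13}>13\times1.57/3.181^2>2$, Proposition 3(i) settles all $\gamma\ge13$, with the stated $a_\gamma$.

For $7\le\gamma\le12$ we use $s=0.9$ in (6), which becomes
$$\prod_{j=1}^\gamma\Big(1-\frac{0.9}j\Big)^{1/\gamma}>\frac{H_\gamma}{S_\gamma}+\frac{0.9\,H_\gamma}\gamma,\qquad S_\gamma=\sum_{j=1}^\gamma\frac1{j-0.9}. \tag{A8}$$
The left side is a geometric mean of increasing terms, so it increases with $\gamma$. It exceeds $0.56$, because $\prod_{j=1}^7(1-0.9/j)>0.018>0.56^7$. On the right side, $S_\gamma-H_\gamma\ge S_7-H_7>9.7$. For $\gamma=7$ we have $H_7<2.6$, so the right side is less than
$$\frac{2.6}{12.3}+\frac{0.9\times2.6}7<0.55.$$
For $8\le\gamma\le12$ we have $H_\gamma<3.11$ and $H_\gamma/\gamma\le H_8/8<0.34$, so it is less than
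$$\frac{3.11}{12.81}+0.306<0.55.$$
Hence (A8) holds, and Proposition 3(ii) applies. ∎

*Proof (of Proposition 6).* For large $u$, choose disjoint sets $B_1,B_2$, each of $\alpha$-mass $1/\psi(u)$. Then
$$\mathrm E[e^{-\lambda u\xi(B_i)}]=e^{-\psi(\lambda u)/\psi(u)}\to e^{-\lambda^\sigma}\qquad(u\to\infty).$$
The mass of the remaining set is independent of these two masses and converges in law to $\xi_a$. Therefore $u(\tilde P(B_1),\tilde P(B_2))$ converges in law to $(S_1/T,S_2/T)$, where $S_1,S_2,T$ are independent, $\mathrm E[e^{-\lambda S_i}]=e^{-\lambda^\sigma}$ and $T\overset d=\xi_a$. It follows that
$$\mathrm{Cov}\big(e^{-u\tilde P(B_1)},e^{-u\tilde P(B_2)}\big)\to\mathrm{Var}\big[\exp(-T^{-\sigma})\big]>0.$$
Under negative quadrant dependence, two bounded nonincreasing functions of $\tilde P(B_1)$ and $\tilde P(B_2)$ have nonpositive covariance (Lehmann, 1966). This is a contradiction. ∎

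*Proof (of Proposition 7).* Let $f$ and $g$ be nondecreasing functions of the counts indexed by disjoint sets $I$ and $J$. Given $\tilde P$, the counts are multinomial and hence negatively associated (Joag-Dev and Proschan, 1983). The conditional covariance of $f$ and $g$ is thus nonpositive.

The conditional mean of $f$ depends only on $(\tilde P(B_i))_{i\in I}$. It is nondecreasing in these masses, since raising one of them moves observations into that cell from outside $\bigcup_{i\in I}B_i$. The same applies to $g$. The two conditional means therefore have nonpositive covariance, and the first claim follows.

Next, for a finite partition of $\mathbb R$, put $I_l=\mathbf 1\{N(B_l)\ge r\}$. The positive functions $e^{\lambda I_l}$ of the counts are all nondecreasing if $\lambda\ge0$, and all nonincreasing if $\lambda<0$. Repeated use of (2) gives
$$\mathrm E\big[e^{\lambda\sum_lI_l}\big]\le\prod_l\big\{1+(e^\lambda-1)\mathrm E[I_l]\big\}\le\exp\Big\{(e^\lambda-1)\,\mathrm E\Big[\sum_lI_l\Big]\Big\}.$$
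Along refining partitions that separate points, $\sum_lI_l$ converges to $K_{n,r}$ and is bounded by $n$. This proves (7). Expanding (7) to second order at $\lambda=0$ gives the variance bound, and the Chernoff argument for the Poisson distribution gives the tail bound. ∎
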